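\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tp}{^{\intercal}}

\title{Rounding by Sorting: A Short Proof for Adversaries\\
with Limited Information in the Friedkin--Johnsen Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who sees the links of a social network, but none of its users'
opinions, must decide whom to radicalize from the graph alone. Tu, Neumann and
Gionis~[KDD 2023] reduced this task, under assumptions on the initial opinions,
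to $\alpha$-\textsc{Balanced-MaxCut}: given a positive semidefinite $n\times n$
matrix $A$ with zero row sums, choose a set $S$ of $k=\alpha n$ indices that
maximizes $\one_S\tp A\one_S$. Their main theorem is a randomized
constant-factor approximation for constant~$\alpha$. Its proof rounds a
semidefinite relaxation to a cut of the wrong size, and then tracks the loss
while the size is repaired one node at a time.

We prove the theorem, with the same ratio for every~$\alpha$, using an algorithm
that needs no repair. It draws a Gaussian vector $y$ from the relaxation and
keeps the $k$ largest or the $k$ smallest entries of $Ay$. The analysis takes
about a page. For $k\le n/3$, including $k=o(n)$, the same algorithm also has
ratio $k/(7n)$. We add short proofs of the two other theorems of that paper: the
link between limited and full information, and NP-hardness.
\end{abstract}

\section{Introduction}

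Much political discussion takes place on online platforms, and this makes them
attractive to actors who profit from conflict. The Friedkin--Johnsen (FJ)
model~\cite{FJ90} gives a way to quantify the damage that such an actor can do.
In this model the two usual measures of \emph{discord}, disagreement and
polarization, are quadratic forms in the innate opinions of the users.

Tu, Neumann and Gionis~\cite{TNG} studied an adversary who may radicalize $k$ of
the $n$ users and who knows only the graph. They showed that if $k/n$ is a
constant and the initial opinions satisfy three conditions, then this adversary
comes within a constant factor of one who knows every opinion. The core of the
result is their Theorem~3.3, an approximation algorithm for a version of
\textsc{MaxCut} with prescribed sizes and with edge weights of both signs.

Most of the work in that theorem goes into the size constraint. A random
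hyperplane gives a valuable cut of the wrong size. Nodes are then moved across
the cut greedily, and the negative weights make it delicate to bound what each
move costs. This suggests a question: \emph{Can the relaxation be rounded
straight to a set of the right size, at no cost in the ratio?}

\smallskip\noindent\textbf{Our Contributions.}
First, we show that it can, and so obtain a short proof of
\cite[Theorem~3.3]{TNG} with the same hypotheses and the same ratio
(Theorem~\ref{thm:main}). The idea is to impose the size constraint on a
\emph{linear} function. For a Gaussian vector $y$, the $k$-set $T$ that maximizes
$\one_T\tp Ay$ is found by sorting, and it does at least as well as any fractional
point of total mass~$k$. The Cauchy--Schwarz inequality turns this into a bound on
$\one_T\tp A\one_T$. The signs of the entries of $A$ never enter.

Second, comparing $T$ with another fractional point gives the ratio $k/(7n)$ for
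all $k\le n/3$ (Proposition~\ref{prop:small}). The ratio in~\cite{TNG} is
quadratic in $k/n$ and is proved for $k=\Omega(n)$.

Third, we condense the proofs of the two remaining theorems of~\cite{TNG}
(Theorems~\ref{thm:transfer} and~\ref{thm:hard} below). These two arguments keep
the original ideas. The proof of Theorem~\ref{thm:main} uses neither of them, and
it does not use Proposition~\ref{prop:small}.

\smallskip\noindent\textbf{Related work.}
Musco, Musco and Tsourakakis~\cite{MMT} studied how to reduce discord in the FJ
model. Adversaries who try to increase it were considered by Chen and
R\'acz~\cite{CR} and by Gaitonde, Kleinberg and Tardos~\cite{GKT}.

The closest work is~\cite{TNG}, which contains the only earlier proof of the main
theorem that we know. It builds on Goemans and Williamson~\cite{GW}, on the
\textsc{MaxBisection} algorithm of Frieze and Jerrum~\cite{FJ97}, and on
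Nesterov's $2/\pi$ bound~\cite{Nes}. We keep three things from
\cite{FJ97,TNG}: the relaxation, the estimate for the sizes of a hyperplane cut
(Lemma~\ref{lem:trial}(b)), and the multiplier $\beta$ that trades size against
value.

Our two other tools are also known. Obtaining the constant $2/\pi$ from the
correlation between a Gaussian and its sign is classical in work on Grothendieck's
inequality; see Rietz~\cite{Rietz} and Alon and Naor~\cite{AN}. Multiplying by $A$
and keeping $k$ entries is one step of the truncated power method of Yuan and
Zhang~\cite{YZ}. Thresholding the sample $y$ itself at its median has been used as
a heuristic for graph bisection~\cite{WSHT}. What we add is the observation that
one truncated power step, started at $y$, can replace both the hyperplane rounding
and the repair.

\section{Preliminaries}

Consider an undirected graph on $V=\{1,\dots,n\}$ with positive edge weights
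$w_{uv}$ and Laplacian $L$. In the FJ model, innate opinions $s\in[0,1]^n$ lead to
the expressed opinions $e=(I+L)^{-1}s$. The \emph{disagreement} is
$\sum_{uv}w_{uv}(e_u-e_v)^2$, summed over the edges. The \emph{polarization} is
$\sum_u(e_u-\bar e)^2$, where $\bar e$ is the mean of~$e$. Each has the form
$s\tp As$ for a symmetric \emph{discord matrix} $A$ that depends only on the
graph. For disagreement, $A=L(I+L)^{-2}$. Both measures are nonnegative and vanish
at the all-ones vector $s=\one$, so
\begin{equation}\label{eq:A}
  A \text{ is symmetric and positive semidefinite, and } A\one=0 .
\end{equation}

For any matrix satisfying~\eqref{eq:A}, we write $\|x\|_A=(x\tp Ax)^{1/2}$. The
Cauchy--Schwarz inequality gives $|x\tp Ay|\le\|x\|_A\|y\|_A$. For a set
$S\subseteq V$ with indicator vector $\one_S$ and complement $\bar S$, let
\[
  f(S)=\|\one_S\|_A^2 .
\]
Since $A\one=0$, we have $f(S)=f(\bar S)=\frac14x\tp Ax$ for
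$x=\one_S-\one_{\bar S}$. Thus $f(S)$ is the cut value used in~\cite{TNG}.

The analysis of our algorithm quotes one result.

\begin{fact}[{\cite[Section~3]{GW}}]\label{fact:GW}
Two jointly Gaussian variables with mean $0$, variance $1$ and covariance $x$ have
different signs with probability $\frac1\pi\arccos x\ge0.8785\cdot\frac{1-x}{2}$.
\end{fact}

The main theorem is proved in full in Section~\ref{sec:maxcut}. The proofs of the
side results are in Appendix~\ref{sec:omitted}.

\section{Problem definition and algorithms}

Let $s_0\in[0,1]^n$ be the initial opinions. Radicalizing a set $S$ replaces the
entries of $s_0$ in $S$ by~$1$; we call the resulting vector $s_S$. An adversary
with \emph{full information} knows $A$ and $s_0$, and maximizes $\|s_S\|_A^2$ over
all sets of size~$k$.

\subsection{From limited to full information}

An adversary with \emph{limited information} does not know $s_0$. It acts as if
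$s_0=0$ and tries to attain
\begin{equation}\label{eq:problem}
  \OPT=\max\{f(S): S\subseteq V,\ |S|=k\}.
\end{equation}
The next theorem says when this is a good strategy. It is
\cite[Theorem~3.2]{TNG}, with the factor $\frac14$ improved to~$\frac12$. We write
$r_{|S}$ for the vector that equals $r$ on $S$ and is zero elsewhere.

\begin{theorem}\label{thm:transfer}
Let $A$ satisfy~\eqref{eq:A}, let $s_0=c\one+r$ with $c\in[0,1)$, and put
$D=\|s_0\|_A^2$. Let $\gamma_1,\gamma_2,\gamma_3\in(0,1)$, and suppose that every
set $S$ of size $k$ satisfies
\[
  (s_S-s_0)\tp As_0\ge-\gamma_1D,\qquad
  \|r_{|S}\|_A^2\le\gamma_2D,\qquad
  |r_{|S}\tp A\one_S|\le\gamma_3D .
\]
If $|T|=k$ and $f(T)\ge\theta\cdot\OPT$ for some $\theta>0$, then
\[
  \|s_T\|_A^2\ \ge\ \frac12\min\Bigl\{\theta,\
  \frac{1-2\gamma_1-2(1-c)\gamma_3}{1+2(1-c)\gamma_3+\gamma_2}\Bigr\}
  \cdot\max_{|S|=k}\|s_S\|_A^2 .
\]
\end{theorem}

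\subsection{$\alpha$-Balanced MaxCut}\label{sec:maxcut}

Problem~\eqref{eq:problem}, for an integer $k=\alpha n$ and an arbitrary matrix
satisfying~\eqref{eq:A}, is called $\alpha$-\textsc{Balanced-MaxCut}. It is trivial
for $\alpha\in\{0,1\}$, and taking complements exchanges $\alpha$ and $1-\alpha$.
We therefore assume $0<\alpha\le\frac12$. For $t\in[0,1]$ and $\beta>0$, define
\begin{equation}\label{eq:rho}
  h(t)=\max\Bigl\{\frac t\alpha,\ \frac{1-t}{1-\alpha}\Bigr\},
  \qquad
  \rho(\alpha,\beta)=\min_{0\le t\le1/2}
  \frac{\frac2\pi+\beta\bigl(0.878\,\alpha(1-\alpha)-t(1-t)\bigr)}{h(t)^2}.
\end{equation}
Note that $1\le h(t)\le1/\alpha$. In particular
$\rho(\alpha,1)\ge(\frac2\pi-\frac14)\alpha^2$ is a positive constant.

\begin{theorem}[Main theorem]\label{thm:main}
Fix constants $\alpha\in(0,\frac12]$ and $\beta>0$. Let $A$ satisfy~\eqref{eq:A},
let $k=\alpha n$ be an integer, and let $0<\epsilon<1$. With probability at least
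$1-\epsilon$, Algorithm~1 with
$\kappa=\lceil4000\ln(1/\epsilon)/(\beta\alpha^3)\rceil$ trials returns a set of
size $k$ and value at least $\rho(\alpha,\beta)\cdot\OPT$. Its running time is
$O((1+\log(1/\epsilon))\,\mathrm{poly}(n))$.
\end{theorem}

This is the full guarantee of \cite[Theorem~3.3]{TNG}. The ratio there is given as
a plot, which is computed in their Appendix~B.6 by choosing, for each $\alpha$, a
value $\beta\in(0,7)$ that numerically maximizes
$\rho(\alpha,\beta)$.\footnote{The formula in that appendix has $\pi/2$ in place of
$2/\pi$. This is a misprint: the accompanying table is computed with $2/\pi$. The
plot also shows dashed parabolas for comparison. They are not the proved ratio; at
$\alpha=0.45$ they give $0.4114$, whereas the table gives $0.4076$.}
For example, the tabulated ratios $0.1589$, $0.4076$ and $0.3635$ are
$\rho(0.25,0.01)$, $\rho(0.45,4.075)$ and $\rho(0.49,5.39)$, truncated to four
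digits. Theorem~\ref{thm:main} holds for every $\beta>0$, so our proof needs no
numerical optimization.

The statement about adversaries follows at once.

\begin{corollary}
Let $A$ be a discord matrix and let $k=\alpha n$, for constants
$\alpha\in(0,\frac12]$ and $\beta>0$. Suppose that the conditions of
Theorem~\ref{thm:transfer} hold with $\gamma_1,\gamma_2,\gamma_3\le\frac15$. Then
Algorithm~1, which sees only the graph, attains with probability at least
$1-\epsilon$ a fraction $\frac12\min\{\rho(\alpha,\beta),\frac18\}$ of the
full-information optimum.
\end{corollary}

\begin{proof}
Combine the two theorems. The quotient in Theorem~\ref{thm:transfer} has numerator
at least $\frac15$ and denominator at most~$\frac85$.
\end{proof}

\noindent\textbf{Algorithm.}
We use the relaxation of~\cite{TNG}, written in matrix form:
\begin{equation}\label{eq:sdp}
  M=\max\Bigl\{\sum_{i,j}A_{ij}X_{ij}\ :\ X\succeq0,\ \
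  X_{ii}=1\text{ for all }i,\ \ \one\tp X\one=(n-2k)^2\Bigr\}.
\end{equation}
If $|S|=k$ and $x=\one_S-\one_{\bar S}$, then $xx\tp$ is feasible and has value
$4f(S)$. Hence $M\ge4\,\OPT$. As in~\cite{TNG}, we treat the solution
of~\eqref{eq:sdp} and the Gaussian samples as exact.\footnote{For
Theorem~\ref{thm:main} an approximate solution is enough. The margin $\delta$ in
its proof lets us use any $X\succeq0$ with unit diagonal, value at least
$4(1-\eta)\OPT$ and $\one\tp X\one\le(n-2k)^2+\eta n^2$, for a small constant
$\eta=\eta(\alpha,\beta)>0$, if we double~$\kappa$.}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1:} Relaxation followed by sorting
\begin{enumerate}
\item Compute an optimal solution $X$ of~\eqref{eq:sdp}.
\item Run $\kappa$ independent trials. In each, draw $y\sim\mathcal N(0,X)$. Let
  $T_+$ index the $k$ largest entries of $Ay$ and let $T_-$ index the $k$ smallest,
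  with ties broken arbitrarily. Let $T$ be whichever of $T_+$ and $T_-$ has the
  larger value of~$f$.
\item Return the most valuable set $T$ found.
\end{enumerate}
\end{minipage}}
\end{center}

\noindent\textbf{Analysis.}
The first lemma is all that we need to handle the size constraint.

\begin{lemma}\label{lem:sort}
Let $w\in\R^n$ satisfy $\one\tp w=0$, and let $T$ index its $k$ largest entries. If
the entries of $z\in[0,1]^n$ have mean $t$, then $z\tp w\le h(t)\,\one_T\tp w$.
\end{lemma}

\begin{proof}
The entries of $z'=\alpha\one+(z-t\one)/h(t)$ sum to $k$. They lie between
$\alpha-t/h(t)\ge0$ and $\alpha+(1-t)/h(t)\le1$. Among all vectors in $[0,1]^n$
with sum $k$, the inner product with $w$ is largest for $\one_T$. Hence
$\one_T\tp w\ge (z')\tp w=z\tp w/h(t)$.
\end{proof}

Now consider one trial. We compare $T$ with the hyperplane cut $S=\{i:y_i>0\}$,
which the algorithm never computes. Let $t=\min\{|S|,|\bar S|\}/n\in[0,\frac12]$.

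\begin{lemma}\label{lem:trial}
We have \textup{(a)} $\E[h(t)^2f(T)]\ge\frac2\pi\OPT$, and
\textup{(b)} $\E[t(1-t)]\ge0.8785\,\alpha(1-\alpha)$.
\end{lemma}

\begin{proof}
(a) The entries of $Ay$ sum to zero, so $\one_S\tp Ay=\one_{\bar S}\tp(-Ay)$. Apply
Lemma~\ref{lem:sort} to $(w,z)=(Ay,\one_S)$ if $|S|\le n/2$, and to
$(w,z)=(-Ay,\one_{\bar S})$ otherwise. Together with Cauchy--Schwarz, this gives
\begin{equation}\label{eq:pointwise}
  \one_S\tp Ay\ \le\ h(t)\max\{\one_{T_+}\tp Ay,\ -\one_{T_-}\tp Ay\}
  \ \le\ h(t)\sqrt{f(T)}\;\|y\|_A .
\end{equation}
The centered Gaussian $y_j-X_{ij}y_i$ is uncorrelated with $y_i$, and therefore
independent of it. Thus
$\E[\one_S(i)\,y_j]=X_{ij}\,\E[\max\{y_i,0\}]=X_{ij}/\sqrt{2\pi}$, and the left
side of~\eqref{eq:pointwise} has mean $M/\sqrt{2\pi}$. Also $\E\|y\|_A^2=M$. Taking
expectations in~\eqref{eq:pointwise} and using Cauchy--Schwarz again,
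\[
  \frac{M}{\sqrt{2\pi}}\ \le\ \sqrt{\E[h(t)^2f(T)]}\cdot\sqrt M .
\]
So $\E[h(t)^2f(T)]\ge M/(2\pi)\ge\frac2\pi\OPT$.

(b) The cut $S$ separates exactly $n^2t(1-t)$ pairs. By Fact~\ref{fact:GW} and the
constraints in~\eqref{eq:sdp},
\[
  n^2\,\E[t(1-t)]\ \ge\ 0.8785\sum_{i<j}\frac{1-X_{ij}}2
  \ =\ 0.8785\cdot\frac{n^2-\one\tp X\one}{4}\ =\ 0.8785\,k(n-k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\rho=\rho(\alpha,\beta)$. We may assume $\rho>0$ and $\OPT>0$.
By~\eqref{eq:rho} and Lemma~\ref{lem:trial}(b),
\[
  \rho\,\E[h(t)^2]\ \le\
  \frac2\pi+\beta\bigl(0.878\,\alpha(1-\alpha)-\E[t(1-t)]\bigr)
  \ \le\ \frac2\pi-\delta,
  \qquad\text{where }\delta=\frac{\beta\alpha}{4000}.
\]
Multiplying by $\OPT$ and subtracting from Lemma~\ref{lem:trial}(a), we obtain
\[
  \E\bigl[h(t)^2\,(f(T)-\rho\cdot\OPT)\bigr]\ \ge\ \delta\cdot\OPT .
\]
The random variable on the left is at most $\OPT/\alpha^2$, because $|T|=k$ and
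$h\le1/\alpha$. It is positive only if $f(T)>\rho\cdot\OPT$. Hence this event has
probability at least $\delta\alpha^2$, and all $\kappa$ trials miss it with
probability at most $e^{-\kappa\delta\alpha^2}\le\epsilon$. Solving~\eqref{eq:sdp}
and running one trial both take polynomial time.
\end{proof}

Let us compare this with the proof in~\cite{TNG}. Lemma~\ref{lem:sort} takes the
place of their bound for one greedy move (Lemma~3.7 there), of the two telescoping
products for many moves (Lemma~3.8 there), and of the passage to large $n$ that
removes the resulting error terms. We never evaluate $f(S)$, so we do not need
Nesterov's bound, nor the arcsine series and the Schur product theorem behind it.

Since the cut $S$ appears only in the analysis, we are free to compare $T$ with
other vectors. For small $k$ there is a better choice.

\begin{proposition}\label{prop:small}
Let $A$ satisfy~\eqref{eq:A}, let $1\le k\le n/3$ and let $0<\epsilon<1$. With
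probability at least $1-\epsilon$, Algorithm~1 with
$\kappa=\lceil62(n/k)\ln(1/\epsilon)\rceil$ trials returns a set of value at least
$\frac{k}{7n}\OPT$.
\end{proposition}

In contrast, taking $t=\frac12$ in~\eqref{eq:rho} shows that
$\rho(\alpha,\beta)\le8\alpha^2/\pi$ for every $\beta>0$.

\subsection{Computational hardness}

Tu et al.\ also answered a question of Chen and R\'acz~\cite{CR} by proving the
following result \cite[Theorem~3.9 and its corollary]{TNG}. We use their
reduction, and replace their entrywise estimates by a comparison of eigenvalues.

\begin{theorem}\label{thm:hard}
Given a weighted graph with disagreement matrix $A$, it is NP-hard to compute
\textup{(i)} the maximum of $s\tp As$ over $s\in[0,1]^n$, and
\textup{(ii)} the value $\OPT$ in~\eqref{eq:problem}, even for $k=n/2$.
\end{theorem}

Part~(i) is the problem of~\cite{CR} with $s_0=0$ and $k=n$. Part~(ii) also covers
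the full-information problem, which equals~\eqref{eq:problem} when $s_0=0$.

\section{Conclusion}

For positive semidefinite matrices with zero row sums, sorting $Ay$ is enough to
reach the ratio of~\cite{TNG} for $\alpha$-\textsc{Balanced-MaxCut}. We tested the
sorted set against two vectors $z$, and we do not claim that either choice is the
best one. Determining the true worst-case ratio of Algorithm~1 is a natural next
question.

\appendix
\section{Omitted Proofs}\label{sec:omitted}

\subsection{Proof of Theorem~\ref{thm:transfer}}

Put $b=1-c$, $p=1-2\gamma_1-2b\gamma_3$ and $q=1+2b\gamma_3+\gamma_2$. We may
assume $p>0$. Let $|S|=k$ and $\Delta=s_S-s_0=b\one_S-r_{|S}$. Expanding the square
and using the last two conditions,
\[
  b^2f(S)-2b\gamma_3D\ \le\ \|\Delta\|_A^2\ \le\ b^2f(S)+(2b\gamma_3+\gamma_2)D .
\]
The first condition gives $\|s_S\|_A^2\ge\|\Delta\|_A^2+(1-2\gamma_1)D$, and the
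parallelogram law gives $\|s_S\|_A^2\le2\|\Delta\|_A^2+2D$. So every set $S$ of
size $k$ satisfies
\[
  b^2f(S)+pD\ \le\ \|s_S\|_A^2\ \le\ 2\bigl(b^2f(S)+qD\bigr).
\]
We use the lower bound for $T$ and the upper bound for an arbitrary $S$. Since
$f(T)\ge\theta f(S)$,
\[
  \|s_T\|_A^2\ \ge\ \min\{\theta,p/q\}\bigl(b^2f(S)+qD\bigr)
  \ \ge\ \tfrac12\min\{\theta,p/q\}\,\|s_S\|_A^2 ,
\]
as claimed.\qed

\subsection{Proof of Proposition~\ref{prop:small}}

Let $\alpha=k/n\le\frac13$. Center the sample by setting
$u=y-\frac1n(\one\tp y)\one$, so that $Au=Ay$ and $\E\|u\|_A^2=M$. Let $\sigma_i$
be the standard deviation of $u_i$. Then $\sigma_i\le2$, and
$\sum_i\sigma_i^2=n-\frac1n\one\tp X\one\le4\alpha n$.

Define $z_i=\sigma_i/2$ if $u_i>0$, and $z_i=0$ otherwise. Then $z\in[0,1]^n$, and
its mean $t$ is at most $\frac1{2n}\sum_i\sigma_i\le\sqrt\alpha$. Hence
$h(t)\le\max\{\alpha^{-1/2},\frac32\}=\alpha^{-1/2}$. As in the proof of
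Lemma~\ref{lem:trial}(a), we have $\E[z_iu_j]=\E[u_iu_j]/(2\sqrt{2\pi})$.
Lemma~\ref{lem:sort} and Cauchy--Schwarz now give
\[
  \frac{M}{2\sqrt{2\pi}}\ =\ \E[z\tp Ay]\ \le\ \alpha^{-1/2}\,\E[\one_{T_+}\tp Ay]
  \ \le\ \alpha^{-1/2}\sqrt{\E f(T)}\,\sqrt M .
\]
Thus $\E f(T)\ge\frac{\alpha M}{8\pi}\ge\frac\alpha{2\pi}\OPT$. Since
$f(T)\le\OPT$, each trial has $f(T)\ge\frac\alpha7\OPT$ with probability at least
$\frac\alpha{2\pi}-\frac\alpha7\ge\frac\alpha{62}$. The claim follows from the
choice of~$\kappa$.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We reduce from \textsc{MaxCut} in simple unweighted graphs, which is
NP-hard~\cite{GJS}. Take such a graph with $m$ nodes and Laplacian $L$, and give
every edge the weight $\tau=m^{-3}$. The disagreement matrix is then
$A=\tau L(I+\tau L)^{-2}$. Every eigenvalue $\lambda$ of $L$ lies in $[0,m]$, so
$1-2\tau m\le(1+\tau\lambda)^{-2}\le1$. Therefore
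$(1-2\tau m)L\preceq A/\tau\preceq L$. The number
$\mathrm{cut}(S)=\one_S\tp L\one_S$ of edges leaving $S$ is at most $m^2/4$, so
\[
  \mathrm{cut}(S)-\tfrac12\ \le\ f(S)/\tau\ \le\ \mathrm{cut}(S)
  \qquad\text{for all }S .
\]
Hence the maximum cut has $\lceil\max_Sf(S)/\tau\rceil$ edges. A convex function on
a cube attains its maximum at a vertex, which proves~(i). For~(ii), add $m$
isolated nodes. This pads $A$ with zeros, so every set of original nodes extends,
with the same value, to a set of exactly $m$ of the $2m$ nodes. The optimum for
$k=m$ is therefore $\max_Sf(S)$.\qed

\end{document}
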